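\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\title{Short Proofs for Learning Unknown Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We revisit the oscillator semi-bandit of Jayraj, Goyal, and Goyal and simplify
the proofs of both theorems in their main text. The first says that a held
oscillator predicts the whole signal well whenever it fits the coordinates it
greedily selects. We derive it from the three-term recurrence of a sinusoid and
the triangle inequality. The argument needs no classification of aliases,
linearization, or compactness, and its constants are explicit. The second gives
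square-root regret at every frequency, for one or two oscillators. We replace
its three successive concentration arguments by Markov's inequality for one
product. The controller and its tuning are unchanged, and the bound has one term
fewer.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A point travels around a circle at an unknown speed. In each round a learner
picks the horizontal or the vertical coordinate, is paid its value, and sees
nothing of the other. Suppose the learner fits one rotation and follows its
advice for a while. If the readings agree with the fit, must the unread
coordinates agree as well?

\citet{jgg} prove that they must, with a uniform error bound, when the speeds
stay away from multiples of a quarter turn (their Theorem~1). They also build a
controller that holds a fit only after checking its possible loss, and prove
$\widetilde O(\sqrt T)$ regret at every speed (their Theorem~2). Neither theorem
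is used to prove the other. The first has the longer proof and the second is the
headline guarantee, so we treat both, each at full strength.

The original prediction proof works in parameter space. It classifies exact
aliases through a recurrence of degree six and excludes them with the help of
Dirichlet approximation. A Jacobian estimate then handles nearby models, and
compactness handles distant ones. Estimates on geometric sums pass to long
blocks, and a last reduction treats small amplitudes.

Our observation is that the parameters never have to be identified. The
prediction error satisfies a three-term recurrence whose forcing term has
constant length. Three consecutive readings of one coordinate bound that length.
One change of coordinate then bounds the whole error. Greedy selection supplies
both patterns, after a change of frame when the rotation is fast. The triangle
inequality carries the bound to all other times.

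The regret proof admits a smaller simplification of a similar kind. The original
argument bounds realized prediction error, converts it to conditional prediction
error, and finally converts conditional regret to realized regret. Each step has
its own concentration inequality. We compare realized regret directly with the
regression loss, so none of the intermediate sums has to be bounded.

\section{Related work}
\label{sec:related}

\paragraph{Greedy measurements of oscillators.}
The model, the controller, its constants, and both theorems are due to
\citet{jgg}. Theirs are the only earlier proofs we know. We keep their
elementary bound for two consecutive readings, needed here only for a zero
candidate, and their idea of summing over short windows. On the regret side we
keep their frequency grid, clipping event, and telescoping budget.
\citet{slivkins} study more generally when greedy play identifies its own
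mistakes in structured bandits.

\paragraph{Recurrences and exponential sums.}
Reading a frequency from a linear recurrence goes back to \citet{prony}; see
\citet{duda} for a recent single-sinusoid estimator. Our use of it rests on
finding suitable samples inside a greedy schedule. Bounding the maximum of an
exponential sum by its mean square is a Nikolskii-type inequality
\citep{borwein}. We prove the discrete two-term case that we need by averaging.

\paragraph{Regret from online regression.}
The learning rounds use SquareCB \citep{foster}, whose action distribution comes
from \citet{abe}, with the forecasters of \citet{vovk} and \citet{azoury}. Their
deterministic guarantees enter our proof as they enter the original one, and we
include the standard arguments. Exponential moments of excess square loss are a
familiar tool in bandit analysis \citep[e.g.,][]{zhang}, as is passing through
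$\log(1+x)$ to obtain a high-probability bound \citep{neu}. Confidence coverage
is the usual likelihood-ratio argument \citep{wasserman,emmenegger}.

\section{A rotation obeys a recurrence}
\label{sec:model}
Write $R(\psi)$ for rotation of the plane by $\psi$. An \emph{oscillator}
$(\omega,z)$ has state $x_t=R(t\omega)z$ in round $t$. There are four arms. In
the one-oscillator model, each coordinate of $x_t$ is the mean of two arms. In
the two-oscillator model, each coordinate of each oscillator is the mean of one
arm. In round $t\le T$ the learner picks a pair $S_t$ and receives its two
rewards. Their noise vector $\varepsilon_t$ satisfies
\begin{equation}\label{eq:noise}
 \E[\exp(u^\top\varepsilon_t)\mid\text{past},S_t]
 \le\exp(\sigma^2\|u\|^2/2),\qquad u\in\mathbb R^2.
\end{equation}
Let $r_t$ be the mean reward of the best pair minus that of $S_t$, and put
$R_T=\sum_{t\le T}r_t$. If every initial state has norm at most $A$, then
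$0\le r_t\le G:=2\sqrt2A$, because a signed sum of the two coordinates of one
state is at most $\sqrt2A$.

\paragraph{Two patterns that force agreement.}
Since $R(\omega)+R(-\omega)=2\cos\omega\,I$, every oscillator satisfies
$x_{t-1}+x_{t+1}=2\cos\omega\,x_t$. For a candidate $y_t=R(t\nu)y$, the error
$w_t=x_t-y_t$ therefore satisfies
\begin{equation}\label{eq:rec}
 w_{t-1}-2\cos\omega\,w_t+w_{t+1}=2(\cos\omega-\cos\nu)\,y_t.
\end{equation}
Suppose, for illustration, that every selected coordinate of the error is zero.
Table~\ref{tab:patterns} records what \eqref{eq:rec} gives when the horizontal
(H) and vertical (V) coordinates are read in two particular orders.

\begin{table}[ht]
\centering\small
\caption{The prediction argument in the case of exact agreement.}
\label{tab:patterns}
\begin{tabular}{lll}
\toprule
\textbf{Readings} & \textbf{Also needed} & \textbf{Consequence}\\
\midrule
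H, H, H & Middle reading is nonzero & $\cos\omega=\cos\nu$\\
H, H, V, V & $\cos\omega=\cos\nu$ & $w_t=0$ in both middle rounds, hence always\\
\bottomrule
\end{tabular}
\end{table}

\section{What greedy readings determine}
\label{sec:prediction}
Consider one true oscillator $(\omega,z)$. Hold a candidate $(\nu,y)$ on rounds
$1,\ldots,n$, so that each $S_t$ maximizes the candidate's predicted reward. Let
$D_n$ be the sum, over these rounds and both selected arms, of the squared
difference between true and predicted means. Let $R_{1:n}$ be the regret of these
rounds, and put $\lambda(\alpha)=1-\max\{|\cos\alpha|,|\sin\alpha|\}$.

\begin{theorem}[Committed prediction with explicit constants]
\label{thm:prediction}
For $0<\lambda_0\le1-1/\sqrt2$, set
\[
 H=2\bigl\lceil\pi/\sqrt{2\lambda_0}\,\bigr\rceil+3,\qquad K=10^6H^3.
\]
Take any $z,y\in\mathbb R^2$. Assume $\lambda(\nu)\ge\lambda_0$, and if $y=0$
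assume also $\lambda(\omega)\ge\lambda_0$. However ties are broken, every
$n\ge H$ satisfies
\[
 \max_{t\in\{1,\ldots,2n\}}\|R(t\omega)z-R(t\nu)y\|^2\le K\frac{D_n}{n},
 \qquad R_{1:n}\le2\sqrt2\,\sqrt{KnD_n}.
\]
\end{theorem}

This contains Theorem~1 of \citet{jgg}. There both frequencies are always
restricted, the regret coefficient is $4$, and $K$ is defined through a minimum
over a compact set. Our proof finds the two patterns of
Table~\ref{tab:patterns} in every window of $H$ rounds and repeats the deductions
with inequalities (Appendix~\ref{app:prediction}). As $\lambda_0\to0$, the
window length is within a factor $2+o(1)$ of the best possible.

\begin{proposition}[A floor on the holding time]
\label{prop:floor}
If the prediction bound holds with some finite $K$ whenever $n\ge H$ and
$\lambda(\omega),\lambda(\nu)\ge\lambda_0$, then
$H>\pi/\arccos(1-\lambda_0)-1$.
\end{proposition}

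\section{The checked controller and its regret}
\label{sec:regret}
The controller knows $T$, $\sigma$, an amplitude bound $A>0$, and a failure
probability $\delta\in(0,1)$. Frequencies are unrestricted. It uses the
confidence sets $\mathcal C_n$ and the online learner of \citet{jgg}, both
specified in Appendix~\ref{app:regret}. We need only the following features of
its schedule.

\medskip\noindent\begin{minipage}{\linewidth}
\hrule\vspace{5pt}
\textbf{Algorithm 1. Checked commitment, after \citet{jgg}}\small
\begin{enumerate}
\item Play $n_0\le T$ startup rounds by any rule that depends only on the past.
Set $n=n_0$.
\item From the history through $n$, choose a checkpoint $n'\in(n,T]$ and one of
two options. Either hold a schedule through $n'$ whose regret under every model
in $\mathcal C_n$ is at most
\begin{equation}\label{eq:budget}
 c\sigma\sqrt{\log(8T/\delta)}\,(\sqrt{n'}-\sqrt n),
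\end{equation}
where $c>0$ is fixed, or give these rounds to the online learner.
\item Set $n=n'$ and return to step 2 until $n=T$.
\end{enumerate}
\hrule
\end{minipage}\medskip

Their one-plane algorithm and its two-plane extension both have this form. The
fits, prefix searches, and additional or unresolved checks only decide which
checkpoint and option are taken.

\begin{theorem}[Regret at every frequency]
\label{thm:regret}
Let $N=2$ for one oscillator and $N=6$ for two, and let $C$ be the tuning
constant in \eqref{eq:constants}. With probability at least $1-\delta$,
Algorithm~1 satisfies
\[
 R_T\le Gn_0+c\sigma\sqrt{\log(8T/\delta)}\,(\sqrt T-\sqrt{n_0})+2\sqrt{2NTC}.
\]
The first term can be replaced by the regret of the startup rounds, and
$R_T\le GT$ always.
\end{theorem}

Theorem~2 of \citet{jgg} has the larger last term
$F_T=2\sqrt{2NTC}+G\sqrt{T\log(8/\delta)/2}$, with the same $C$. Our proof
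attaches to each learning round a factor that increases with its regret and
decreases with its excess regression loss. The factor has conditional mean at
most slightly above one. The total excess loss is bounded pathwise when no label
is clipped, so Markov's inequality for the product bounds the regret
(Appendix~\ref{app:regret}).

\section{Conclusion}
Both guarantees can be proved without controlling the intermediate quantity that
first suggests itself. Prediction control needs no estimate of the parameters,
and regret control needs no bound on accumulated estimation error. We have not
optimized $K$. Its value here is of order $\lambda_0^{-3/2}$, and we do not know
the best dependence.

\subsection*{AI use statement}
This paper was written by an AI system. Its proofs have not been formally
verified, and none relies on computation.

\appendix
\section{Proof guide and the prediction results}
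\label{app:prediction}
This appendix proves Theorem~\ref{thm:prediction} and
Proposition~\ref{prop:floor}. Appendix~\ref{app:regret} proves
Theorem~\ref{thm:regret} and can be read separately.

Put $m=\lceil\pi/\sqrt{2\lambda_0}\,\rceil$, so that $H=2m+3$. For each integer
$t$ let $f(t)=\|w_t\|$. In each held round, let $b_t\in\{1,2\}$ be the coordinate
of one selected arm. It is a largest coordinate of $y_t$, even at a tie.

We have $f(t)=\|z-u_t\|$ with $u_t=R(t(\nu-\omega))y$, and the chord length
$\|u_{t+j}-u_t\|$ does not depend on $t$. The triangle inequality gives, for all
integers $s,t,j$,
\begin{equation}\label{eq:chord}
 |f(t+j)-f(t)|\le\|u_{s+j}-u_s\|\le f(s)+f(s+j).
\end{equation}

\begin{lemma}[Control on one window]
\label{lem:window}
Under the assumptions of Theorem~\ref{thm:prediction}, suppose coordinate $b_t$
of $w_t$ has absolute value at most $\epsilon$ on $H$ consecutive held rounds.
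Then $f(t)\le40H\epsilon$ on those rounds.
\end{lemma}
\begin{proof}
Shift time so that the rounds are $0,\ldots,2m+2$, and call $1,\ldots,2m+1$
\emph{interior}. If $y=0$, two consecutive readings project $z$ on unit vectors
whose inner product has absolute value $|\cos\omega|$ or $|\sin\omega|$. The
least eigenvalue of their Gram matrix is at least $\lambda_0$. Thus
$\lambda_0\|z\|^2\le2\epsilon^2$ and $f\equiv\|z\|\le m\epsilon$. Assume from now
on that $y\ne0$.

\smallskip\noindent\emph{Make the selection slow.}
Put $\phi_t=\arg y+t\nu+\pi/4$. The first coordinate of $y_t$ minus the second is
$\sqrt2\|y\|\cos\phi_t$. Since also $\sin(\pi/12)>1/4$, we have:
\begin{itemize}
\item[(a)] $\cos\phi_t\ge0$ if $b_t=1$, and $\cos\phi_t\le0$ if $b_t=2$;
\item[(b)] if $\phi_t$ is within $\pi/6$ of $\pi\mathbb Z$, both coordinates of
$y_t$ have absolute value at least $\|y\|/4$.
\end{itemize}
Because $1-\cos s\le s^2/2$, the step of $\phi_t$ is at distance at least
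$\sqrt{2\lambda_0}\ge\pi/m$ from $(\pi/2)\mathbb Z$.

If $\cos\nu<0$, rotate both $x_t$ and $y_t$ by $t\pi/2$. They remain oscillators,
so \eqref{eq:rec} holds with their new frequencies. Up to signs, this rotation
exchanges the two coordinates in odd rounds and leaves them alone in even rounds.
Accordingly replace $b_t$ by $3-b_t$ in odd rounds, and replace every $\phi_t$ by
$\phi_t+t\pi$. This preserves $f$, the bound $\epsilon$, and (a) and (b), which
are all we will use about $\phi_t$.

In either case the step of $\phi_t$ now has positive cosine. After reducing it
modulo $2\pi$ and negating $\phi$ if necessary,
\[
 \phi_t=\phi_0+t\alpha,\qquad \pi/m\le\alpha\le\pi/2-\pi/m.
\]
If $b_{t-1}=b_{t+1}$, then (a) and $2\alpha<\pi$ put $\phi_{t-1}$ and
$\phi_{t+1}$ in a single interval $[j\pi-\pi/2,j\pi+\pi/2]$. Their midpoint is
$\phi_t$, so
\begin{equation}\label{eq:middle}
 b_{t-1}=b_{t+1}\quad\Longrightarrow\quad
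 b_t=b_{t+1}\ \text{ and }\
 \operatorname{dist}(\phi_t,\pi\mathbb Z)\le\pi/2-\alpha.
\end{equation}
We also use that the cosine takes both strict signs along any arithmetic
progression that spans at least $2\pi$ in steps shorter than $\pi$.

\smallskip\noindent\emph{Three equal choices bound the forcing term.}
We claim that some interior $t$ has $b_{t-1}=b_t=b_{t+1}$ and $\phi_t$ within
$\pi/6$ of $\pi\mathbb Z$. The interior phases span $2m\alpha\ge2\pi$. If
$\alpha<\pi/3$, take one within $\alpha/2$ of a multiple of $\pi$. Its neighbors
are within $3\alpha/2<\pi/2$ of that multiple, and (a) gives the claim. If
$\alpha\ge\pi/3$, the numbers
\[
 (-1)^j\cos\phi_{2j}=\cos\bigl(\phi_0-j(\pi-2\alpha)\bigr),\qquad 0\le j\le m,
\]
take both strict signs. By (a), the sequence $b_0,b_2,\ldots,b_{2m}$ cannot
alternate, and \eqref{eq:middle} gives the claim.

Let $g$ be the length of the right side of \eqref{eq:rec}, which is the same in
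every round. At the round just found, coordinate $b_t$ of \eqref{eq:rec} and (b)
give $g/4\le4\epsilon$. Thus $g\le16\epsilon$.

\smallskip\noindent\emph{One switch bounds the error.}
The interior values of $\cos\phi_t$ take both strict signs, so $b_s\ne b_{s+1}$
for some interior rounds $s,s+1$. By \eqref{eq:middle}, $b_{s-1}=b_s$ and
$b_{s+2}=b_{s+1}$. Coordinate $b_s$ of \eqref{eq:rec} at round $s$ bounds the
unread coordinate of $w_{s+1}$ by $3\epsilon+g\le19\epsilon$. Likewise,
coordinate $b_{s+1}$ at round $s+1$ bounds the unread coordinate of $w_s$. Hence
$f(s),f(s+1)\le20\epsilon$. By \eqref{eq:chord}, $f$ changes by at most
$40\epsilon$ per round, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prediction}]
Cover $\{1,\ldots,n\}$ by subintervals of $H$ rounds, using each round at most
twice. Apply Lemma~\ref{lem:window} on each, with $\epsilon$ its largest selected
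error. Summing gives
\[
 P^2:=\sum_{t=1}^nf(t)^2\le2H(40H)^2D_n=3200H^3D_n.
\]
When $s$ and $t$ have the same parity, \eqref{eq:chord} with $j=(s-t)/2$ implies
\begin{equation}\label{eq:midpoint}
 f(t)\le2f\bigl(\tfrac{s+t}2\bigr)+f(s).
\end{equation}
Fix $0\le t\le n$. At least $\lfloor n/2\rfloor\ge n/3$ values
$s\in\{1,\ldots,n\}$ have its parity, and their midpoints with $t$ are distinct
elements of $\{1,\ldots,n\}$. Taking the Euclidean norm of \eqref{eq:midpoint}
over these $s$ gives $\sqrt{n/3}\,f(t)\le3P$. For $n<t\le2n$, use
\eqref{eq:midpoint} once more with $s=2n-t$ to get $\sqrt{n/3}\,f(t)\le9P$.
Therefore $f(t)^2\le243P^2/n\le KD_n/n$ for $0\le t\le2n$.

Finally, each selected arm reads a largest coordinate of $y_t$. Its mean
therefore falls short of the best mean by at most the absolute difference of the
coordinates of $w_t$, which is at most $\sqrt2f(t)$. Sum over two arms and $n$
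rounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
We slow down the reflection example of \citet{jgg}. Take
$\nu=\arccos(1-\lambda_0)$ and a unit vector $y$ of argument $-3\pi/4$. Let $x_t$
be the mirror image of $y_t$ in the horizontal axis, so $\omega=-\nu$. Through
round $n=\lceil\pi/\nu\rceil-1$ the candidate strictly prefers the horizontal
coordinate, so $D_n=0$. But $y_1$ and $y_2$ are not both horizontal, so $f(1)$ or
$f(2)$ is positive. Hence $H>n$.
\end{proof}

\section{One product for the learning rounds}
\label{app:regret}
\subsection{The learner and its constants}
\label{app:learner}
The learner and its tuning are those of \citet[Appendix~B]{jgg}, with some
symbols renamed. Put $d=\delta/2$. Let $(J,N,v,h)$ be $(1,2,\sigma^2/2,1)$ for
one oscillator and $(4,6,\sigma^2,2)$ for two. Fix any $0<\rho<1/2$ and $k>0$.
When $\sigma=0$, take $\rho=0$ and read $v/\rho$ as zero. Define
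\begin{equation}\label{eq:constants}
\begin{aligned}
 B&=A+\sqrt{2v\log(8hT/d)}, &
 M&=\max\Bigl\{2,\Bigl\lceil\pi\bigl(\textstyle\sum_{t\le T}t^2\bigr)^{1/2}
      \Bigr\rceil\Bigr\},\\
 \tau&=2B^2/A^2, &
 Q&=\tau A^2+2B^2\log\bigl(1+T/(2\tau)\bigr)+2B^2\log M,\\
 D&=(\pi A/M)^2\textstyle\sum_{t\le T}t^2, &
 W&=J\bigl(Q+(1+2\rho)D\bigr),\\
 \ell&=(1-2\rho)h, &
 E&=\bigl(W+(2v/\rho)J\log(4J/d)\bigr)/\ell,\\
 \Lambda&=(A+B)^2, &
 C&=\frac{kE+\Lambda\log(4/d)}{1-e^{-k}},\qquad \gamma=\sqrt{8NT/C}.
\end{aligned}
\end{equation}
For fixed $A,\sigma,\rho,k$, the constant $C$ is polylogarithmic in $T$ and
$1/\delta$.

\paragraph{Regression banks.}
The learner has $N$ actions and $J$ regression \emph{banks}, updated only on its
own rounds. With one oscillator, an action takes both arms of one coordinate and
sends their average reward to the only bank. With two, an action is any pair,
listed in order of arm index. Each reward goes to the bank indexed by its
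position in the pair and its oscillator. Thus an action sends one label to each
of $h$ banks, and the label noise satisfies \eqref{eq:noise} with $v$ in place of
$\sigma^2$.

A bank clips its labels $Y_1,Y_2,\ldots$ to $[-B,B]$ and runs one expert for each
frequency $\nu=2\pi j/M$, $0\le j<M$. If label $i$ concerns coordinate $b$ in
round $t$, the expert's feature $\psi_i$ is column $b$ of $R(-t\nu)$. It predicts
\[
 u_i=\psi_i^\top V_i^{-1}q_{i-1},\qquad
 V_i=\tau I+\sum_{s\le i}\psi_s\psi_s^\top,\quad q_i=\sum_{s\le i}Y_s\psi_s,
\]
clipped to $[-B,B]$. Let $\eta=1/(2B^2)$. Give expert $j$ a normalized weight
$\pi_j$ proportional to $\exp(-\eta\cdot\text{its past square loss})$. If the
clipped predictions are $u^{(j)}$, the bank predicts
\[
 \widehat Y=\frac1{4\eta B}\log
 \frac{\sum_j\pi_je^{-\eta(B-u^{(j)})^2}}{\sum_j\pi_je^{-\eta(B+u^{(j)})^2}}.
\]

\paragraph{Action probabilities.}
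For an action $a$, let $\widehat\mu(a)$ be the average of its $h$ bank
predictions, and let $\mu(a)$ be the average of its two true arm means. Fix a
maximizer $\widehat a$ of $\widehat\mu$ and put
$\Delta(a)=\widehat\mu(\widehat a)-\widehat\mu(a)$. Each $a\ne\widehat a$ is
drawn with probability $p(a)=1/(N+\gamma\Delta(a))$, and $\widehat a$ receives
the remaining mass.

\medskip
The next lemma collects the known deterministic guarantees of these components
\citep{vovk,azoury,abe,foster}. Section~\ref{app:standard} recalls the proofs.

\begin{lemma}[Standard guarantees]
\label{lem:standard}
\textup{(i)} A bank predicts in $[-B,B]$. On any sequence of at most $T$ labels
in $[-B,B]$, its square loss is at most $Q$ more than that of any oscillator with
a grid frequency and amplitude at most $A$.

\textup{(ii)} Put $r(a)=2(\max\mu-\mu(a))$ and
$Z(a)=(\widehat\mu(a)-\mu(a))^2$. Then
\[
 \E_{a\sim p}\bigl[r(a)-\gamma Z(a)/2\bigr]\le4(N-1)/\gamma.
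\]
\end{lemma}

\subsection{Proof of the regret guarantee}

\begin{proposition}[Regret of the online learner]
\label{prop:learning}
Suppose the past determines whether each round is a learning round. With
probability at least $1-d/2$, the total regret of the learning rounds is at most
$F:=2\sqrt{2NTC}=\gamma C=8NT/\gamma$.
\end{proposition}
\begin{proof}
We may assume $GT>F$, that is, $\gamma G>8N$. Define $\kappa,\beta,\zeta>0$ by
\[
 \frac1\kappa=\frac{2v}\rho+\frac{\ell\Lambda}k,\qquad
 \beta=\kappa\ell\,\frac{1-e^{-k}}k,\qquad \zeta=\frac{2\beta}\gamma.
\]
Then $\beta\le1/\Lambda\le2/G^2$, and
$\beta C=\kappa\{\ell E+(\ell\Lambda/k)\log(4/d)\}$. Hence
\begin{equation}\label{eq:tuning}
 \zeta G\le\frac1{2N},\qquad \beta C\ge\kappa W+\log(4/d).
\end{equation}

Form a comparator by rounding each true frequency to the grid and keeping the
true initial states. In a learning round $t$, let $e_t,\xi_t\in\mathbb R^h$ be
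the predictions of the banks and of the comparator, each minus the true label
means. Let $\varepsilon_t$ now denote the noise in the unclipped labels, and put
\[
 X_t=\|e_t-\varepsilon_t\|^2-\|\xi_t-\varepsilon_t\|^2+(1+2\rho)\|\xi_t\|^2
 =\|e_t\|^2+2\rho\|\xi_t\|^2-2\varepsilon_t^\top(e_t-\xi_t).
\]
The past and the drawn action $a_t$ determine $e_t$, $\xi_t$, the regret
$r_t=r(a_t)$, and $Z_t=Z(a_t)$. Note that $hZ_t\le\|e_t\|^2$ and $Z_t\le\Lambda$.
The noise bound, with $2v\kappa\le\rho$ and
$\|e_t-\xi_t\|^2\le2\|e_t\|^2+2\|\xi_t\|^2$, gives
\[
 \E[\exp(-\kappa X_t)\mid\text{past},a_t]
 \le\exp\bigl(-\kappa(1-2\rho)\|e_t\|^2\bigr)
 \le\exp(-\kappa\ell Z_t)\le1-\beta Z_t.
\]
The last step is convexity of $\exp(-x)$ on $[0,k]$, which contains
$\kappa\ell Z_t$. Since
$(1+\zeta r_t)(1-\beta Z_t)\le1+\zeta(r_t-\gamma Z_t/2)$,
Lemma~\ref{lem:standard}(ii) yields
\begin{equation}\label{eq:factor}
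 \E\bigl[(1+\zeta r_t)\exp(-\kappa X_t)\mid\text{past}\bigr]
 \le\exp\bigl(4\zeta(N-1)/\gamma\bigr).
\end{equation}
Multiply these factors over time, using the factor one in all other rounds. The
product has mean at most $\exp(4\zeta(N-1)T/\gamma)$. By Markov's inequality,
except with probability $d/4$,
\begin{equation}\label{eq:markov}
 \sum_t\log(1+\zeta r_t)\le\frac{N-1}{2N}\,\zeta F+\kappa\sum_tX_t+\log(4/d),
\end{equation}
where the sums run over learning rounds.

Each of at most $hT$ labels leaves $[-B,B]$ with probability at most $d/(4hT)$,
by the sub-Gaussian tail bound. So, except with probability $d/4$, no label is
clipped. The comparator's error in round $t$ is at most $\pi At/M$, and its
squared errors therefore total at most $D$ in each bank. When no label is
clipped, Lemma~\ref{lem:standard}(i) gives $\sum_tX_t\le W$. Now use
\eqref{eq:tuning}, \eqref{eq:markov}, $\log(1+x)\ge x(1-x)$ for $x\ge0$, and
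$\beta C=\zeta F/2$:
\[
 \Bigl(1-\frac1{2N}\Bigr)\zeta\sum_tr_t
 \le\frac{N-1}{2N}\,\zeta F+\beta C
 =\Bigl(1-\frac1{2N}\Bigr)\zeta F.\qedhere
\]
\end{proof}

\paragraph{The confidence sets.}
For one oscillator, let $L_n(\theta)$ be the square loss of a model $\theta$ on
the rewards selected through round $n$. Let $\Pi$ be a fixed prior;
\citet{jgg} take a uniform frequency and a Gaussian state. For $\sigma>0$, let
$\mathcal C_n$ contain every model $\theta$ of amplitude at most $A$ with
\[
 \int\exp\Bigl(\frac{L_n(\theta)-L_n(\theta')}{2\sigma^2}\Bigr)\,d\Pi(\theta')
 \le\frac1d.
\]
At the true model, \eqref{eq:noise} makes each integrand, and hence the integral,
a nonnegative supermartingale starting at one. By Ville's maximal inequality, the
probability that it ever exceeds $1/d$ is at most $d$. For two oscillators, take
the product of two such sets, each built from its own oscillator's rewards with
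$d/2$ in place of $d$. For $\sigma=0$, keep the models with zero loss. In every
case the truth lies in all the $\mathcal C_n$ with probability at least $1-d$.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
When the truth lies in every $\mathcal C_n$, each held block costs at most its
budget \eqref{eq:budget}. These blocks are disjoint subintervals of $(n_0,T]$, so
their budgets total at most
$c\sigma\sqrt{\log(8T/\delta)}(\sqrt T-\sqrt{n_0})$. Add the startup regret,
which is at most $Gn_0$, and the bound of Proposition~\ref{prop:learning}. The
failure probability is at most $d+d/2<\delta$.
\end{proof}

\subsection{The standard guarantees}
\label{app:standard}
\begin{proof}[Proof of Lemma~\ref{lem:standard}]
\emph{One expert.} Let
$\Phi_i=\max_x\{2q_i^\top x-x^\top V_ix\}=q_i^\top V_i^{-1}q_i$. Trying
$x=V_i^{-1}q_{i-1}$ in the maximum that defines $\Phi_{i-1}$ gives
\[
 \Phi_{i-1}\ge q_{i-1}^\top V_i^{-1}q_{i-1}+u_i^2
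 =\Phi_i+(u_i-Y_i)^2-Y_i^2-Y_i^2\,\psi_i^\top V_i^{-1}\psi_i.
\]
Here $\psi_i^\top V_i^{-1}\psi_i=1-\det V_{i-1}/\det V_i
\le\log(\det V_i/\det V_{i-1})$, and $\det V_i\le(\tau+T/2)^2$ because the
features are unit vectors. Summation gives
\[
 \sum_i(u_i-Y_i)^2\le
 \min_x\Bigl\{\sum_i(\psi_i^\top x-Y_i)^2+\tau\|x\|^2\Bigr\}
 +2B^2\log\bigl(1+T/(2\tau)\bigr).
\]
Clipping $u_i$ does not increase its loss.

\smallskip\noindent\emph{Aggregation.} The ratio that defines $\widehat Y$ is a
weighted average of the numbers $\exp(4\eta Bu^{(j)})$, so $|\widehat Y|\le B$.
The function
\[
 \Psi(Y)=\sum_j\pi_j\exp\bigl(\eta(Y-\widehat Y)^2-\eta(Y-u^{(j)})^2\bigr)
\]
is convex because its exponents are affine in $Y$, and the choice of $\widehat Y$
makes $\Psi(B)=\Psi(-B)$. Take a random $Y\in\{-B,B\}$ with mean $\widehat Y$.
Hoeffding's lemma bounds the mean of the $j$th exponential by
$\exp((2\eta^2B^2-\eta)(u^{(j)}-\widehat Y)^2)=1$. Thus $\Psi(\pm B)\le1$, and
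$\Psi\le1$ on $[-B,B]$. Multiplying this inequality over the labels shows that
$\exp(-\eta\cdot\text{bank loss})$ is at least the average over experts of
$\exp(-\eta\cdot\text{expert loss})$. The bank therefore loses at most
$2B^2\log M$ more than any expert, which proves (i).

\smallskip\noindent\emph{Action selection.} Let $a^*$ maximize $\mu$, and put
$e=\widehat\mu-\mu$ and $p_*=p(a^*)$. Since $p(\widehat a)\ge1/N$, we have
$1/p_*\le N+\gamma\Delta(a^*)$ whether or not $a^*=\widehat a$. For $a\sim p$,
the inequality $st\le\gamma s^2/4+t^2/\gamma$ gives
\[
 \E e(a)-e(a^*)=\E\Bigl[e(a)\Bigl(1-\frac{\mathbf 1\{a=a^*\}}{p_*}\Bigr)\Bigr]
 \le\frac\gamma4\E Z(a)+\frac{1/p_*-1}\gamma
 \le\frac\gamma4\E Z(a)+\frac{N-1}\gamma+\Delta(a^*).
\]
Also $\E\Delta(a)\le(N-1)/\gamma$. Substituting both bounds into the expectation
of $r(a)/2=\Delta(a)-\Delta(a^*)+e(a)-e(a^*)$ proves (ii).
\end{proof}

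\end{document}
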